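# On the Identifiability of Saturating Feedback Systems Driven by Gaussian Noise of Unknown Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

Cyclic additive noise models describe feedback systems whose noise stays fixed during equilibration. We remove this assumption. Each variable is driven by independent stationary Gaussian noise with an unknown nonnegative, nonincreasing autocovariance. The mechanisms are monotone and saturating, and only the distribution at one instant is observed. For additive mechanisms and time-varying noise, we prove that the distribution of two variables determines whether one is a direct cause of the other and, if so, the shape of the response curve. The system may contain arbitrary cycles and hidden variables. We extend the result to classes of interacting mechanisms whose inputs are observed. Under a regularity condition, the snapshot also determines the autocorrelation function of the filtered noise of a cause, up to the unit of time. The proofs rest on a tail law with exponent 2/3 that is specific to coloured noise.

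## 1 Introduction

Causal discovery aims to recover the mechanisms of a system from measurements of its variables. Many systems of interest, such as gene regulatory networks, contain feedback and are destroyed by measurement. The data are then *snapshots*: independent copies of the system, each seen once. To draw causal conclusions from them, one has to say how a snapshot is related to the dynamics. Two answers are in common use, and they make opposite assumptions about the noise.

The first answer is that the noise is *frozen*. It differs between copies but is constant in time, so a snapshot is a fixed point of a system of structural equations. Mooij, Janzing, Heskes and Schölkopf [1] introduced cyclic additive noise models on this basis. They proved that the graph is generically identifiable for two variables with Gaussian noise, complementing the acyclic theory [2, 3] and the linear non-Gaussian theory [4]. They suggested regarding the model as an approximation when the noise varies slowly. The later theory of equilibration [5] likewise obtains structural equations when the exogenous processes converge.

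The second answer is that the noise is *white*, so a snapshot is a sample from a stationary diffusion [6, 7]. Identifiability results are available for linear drifts [8, 9], for certain nonlinear drifts under interventions and small noise [10], and for nonparametric drifts on a known graph [11, 12].

Real noise often lies between these extremes. In gene expression, for example, fluctuations can persist about as long as the relaxation they perturb [13]. The tools of both theories then fail. The residuals $X_i-f_i(X_{\mathrm{pa}(i)})$ need not be independent, there is no change-of-variables formula for the density, and the snapshot satisfies no closed Fokker–Planck equation. The effect of correlated noise on drift estimation has been studied for one-dimensional systems [14], and dual reporters give snapshot constraints that tolerate unknown upstream dynamics [15]. We know of no result that identifies a nonlinear feedback system from a snapshot when the memory of its noise is unknown.

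Here we prove such results for monotone saturating mechanisms and independent Gaussian noises with nonnegative, nonincreasing autocovariances. They are easiest to state when each mechanism is a sum of one-variable response curves. The distribution of a pair $(X_i,X_j)$ then determines whether $j\to i$ is an edge of the full system, even if all other variables are hidden. If it is an edge, the pair determines whether the noise of $j$ is frozen, coloured, or has a white component. In the last two cases it determines the response curve up to an additive constant. If all variables are observed and share one relaxation rate, the noises satisfy a regularity condition and the system is contractive, then the snapshot determines the outcome of every perfect intervention. No genericity assumption is used.

The idea is as follows. An exceptionally large value of $X_i$ requires that its direct causes were saturated over the recent past. If such a cause is nevertheless observed at an ordinary value, it must have crossed its response curve very recently and very fast. Over that short time, feedback has no effect and the unknown autocovariance enters through one number only. Identification through tails is an old idea in econometrics [16] and has been used for heavy-tailed acyclic causal models [17]. What we add is a way to read an unobserved trajectory from the tail of a snapshot.

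## 2 Dynamic additive noise models

Let $V$ be a finite set. Each $i\in V$ has a relaxation rate $\lambda_i>0$, a mechanism $f_i:\mathbb R^{V\setminus\{i\}}\to\mathbb R$, and a centred stationary Gaussian process $E_i$ with continuous autocovariance $\gamma_i$. It also has a two-sided Brownian motion $B_i$ with amplitude $\eta_i\ge0$. All these processes are independent. We consider

$$dX_i=\lambda_i\big(f_i(X_{-i})+E_i(t)-X_i\big)\,dt+\eta_i\,dB_i,\qquad i\in V.\tag{1}$$

The causal graph has an edge $j\to i$ if $f_i$ depends on $x_j$. It may contain any cycles. Two assumptions are in force throughout.

**(A1)** Each $f_i$ is continuous. In each argument it is either everywhere nondecreasing or everywhere nonincreasing. There are $C$ and $p>2$ such that, for $K\ge1$, moving one argument within $[K,\infty)$ or within $(-\infty,-K]$ changes $f_i$ by at most $CK^{-p}$.

**(A2)** Each $\gamma_i$ is nonnegative and nonincreasing on $[0,\infty)$, and $\gamma_i(0)+\eta_i>0$.

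By (A1), $f_i$ is bounded and uniformly continuous, and it extends continuously to the cube $[-\infty,\infty]^{V\setminus\{i\}}$. Logistic functions and Hill functions of log-concentrations qualify. Assumption (A2) admits constant, exponential, Matérn and squared-exponential covariances on any time scale, white noise, and all sums of these.

**Solutions and snapshots**

Define the filtered noise $Z_i(t)=\int_{-\infty}^te^{-\lambda_i(t-s)}(\lambda_iE_i(s)\,ds+\eta_i\,dB_i(s))$. By variation of constants, every stationary solution of (1) satisfies

$$X_i(t)=Z_i(t)+W_i(t),\qquad W_i(t)=\int_0^\infty\lambda_ie^{-\lambda_is}f_i\big(X_{-i}(t-s)\big)\,ds.\tag{2}$$

A *model* $\mathcal M$ consists of the ingredients above and a continuous process $X$ that satisfies (2). Its *snapshot* is $X(0)$, and we write $X_i$ for $X_i(0)$. If $f=(f_i)$ is a contraction in the maximum norm, Banach's theorem gives exactly one solution. We do not assume uniqueness: the system may be multistable, and the solution may be selected in any way. In every case the $W_i$ are bounded and Lipschitz in time, with deterministic constants.

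**Three types of noise**

The noise of $i$ is *frozen* if $\eta_i=0$ and $\gamma_i$ is constant. It is *coloured* if $\eta_i=0$ and $\gamma_i$ is not constant. It is *rough* if $\eta_i>0$, whatever $\gamma_i$ is. A model is *static* if all noises are frozen and $X$ is constant in time. Then $X=f(X)+E$, as in [1].

The variance $\sigma_i^2$ and autocorrelation $\rho_i$ of $Z_i$ are given by

$$\sigma_i^2\rho_i=\gamma_i*\tfrac{\lambda_i}{2}e^{-\lambda_i|\cdot|}+\tfrac{\eta_i^2}{2\lambda_i}e^{-\lambda_i|\cdot|}.\tag{3}$$

By (A2), $\gamma_i$ is a mixture of indicators of intervals $[-\ell,\ell]$ with $0<\ell\le\infty$. Hence $\rho_i>0$, and unless the noise is frozen, $\rho_i'<0$ on $(0,\infty)$.

**Causal interpretation**

A perfect intervention replaces (2) by $X_k\equiv x_k$ for some of the variables. Fixing all variables except $i$ gives $X_i\sim\mathcal N(f_i(x_{-i}),\sigma_i^2)$, so $f_i$ has the same causal meaning for every type of noise.

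Regression does not recover it. Already for the graph $1\to2$, with $N$ standard normal,

$$\mathbb E[X_2\mid X_1=x]=\int_0^\infty\lambda_2e^{-\lambda_2s}\,\mathbb Ef_2\Big(\rho_1(s)x+\sigma_1\sqrt{1-\rho_1(s)^2}\,N\Big)\,ds$$

when $f_1=0$. The mechanism is blurred by a kernel that depends on the unknown function $\rho_1$.

## 3 Identifiability

### 3.1 Pairs of variables

For $J\subseteq V\setminus\{i\}$, the upper and lower *profiles* of $f_i$ are

$$f_{iJ}^+(y)=\sup\{f_i(x):x_J=y\},\qquad f_{iJ}^-(y)=\inf\{f_i(x):x_J=y\}.$$

They are obtained by saturating all inputs outside $J$. We write $f_{ij}^\pm$ when $J=\{j\}$, and call $j$ a *visible* parent of $i$ if $f_{ij}^+$ or $f_{ij}^-$ is not constant. If $f_i=\sum_jf_{ij}(x_j)$ is additive, both profiles equal $f_{ij}$ up to a constant, and every parent is visible.

**Theorem 1** *Let $\mathcal M$ and $\tilde{\mathcal M}$ satisfy (A1) and (A2), on possibly different vertex sets containing $i\ne j$. Suppose that they induce the same distribution of $(X_i,X_j)$.*

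*(a) The profiles $f_{ij}^+$ and $\tilde f_{ij}^+$ have the same limits at $\pm\infty$, and so do $f_{ij}^-$ and $\tilde f_{ij}^-$. In particular, if $j$ is a visible parent of $i$ in one model, it is so in the other, with the same sign.*

*(b) If $j$ is a visible parent of $i$, its noise has the same type in both models.*

*(c) If the noise of $j$ in $\mathcal M$ is not frozen, or if both models are static, then $f_{ij}^\pm=\tilde f_{ij}^\pm$.*

For additive mechanisms, the pair therefore distinguishes a direct effect from a reverse effect, from a hidden common cause, and from an effect through a hidden mediator.

The pair also carries temporal information. Call a noise *regular* if it is not frozen, $\rho$ is real analytic on $(0,\infty)$, and for some $t_0>0$,

$$\rho(s+t)\le\rho(s)\rho(t)\qquad\text{for all }s\ge0,\ 0\le t\le t_0.\tag{4}$$

Pure white noise is regular. So is coloured noise whose autocovariance is a finite positive combination of exponential and squared-exponential kernels.¹

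**Theorem 2** *In the setting of Theorem 1, suppose that $j$ is a visible parent of $i$ and that its noise is regular in both models. Then $\rho_j(t/\lambda_i)=\tilde\rho_j(t/\tilde\lambda_i)$ for all $t$.*

Some rescaling is unavoidable here, because a change of the unit of time does not affect the snapshot.

### 3.2 The multivariate case

We consider two classes of interacting mechanisms, both subject to (A1).

A *gate* has the form $P\big((\phi_j(x_j))_j\big)$, where $P$ is affine in each variable and each $\phi_j$ is an arbitrary continuous nondecreasing function with limits $0$ and $1$. Gates are a standard continuous version of Boolean regulation [18]. They include additive mechanisms and the soft versions of AND and OR. In these examples every parent is visible. The same holds whenever $P$ is strictly monotone on the closed unit cube, but not for the pure majority gate.

An *analytic logistic* mechanism has the same form with $\phi_j(x)=1/(1+e^{-b_jx})$ and $b_j\ne0$. Here $P$ may be any function that is real analytic near the closed unit cube and nondecreasing on it, with $\partial_jP(1,\dots,1)>0$ for every parent $j$.

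**Theorem 3** *Let $\mathcal M$ and $\tilde{\mathcal M}$ satisfy (A1) and (A2), and let $J$ be the set of parents of $i$ in $\mathcal M$. Suppose that both vertex sets contain $J\cup\{i\}$ and that the models induce the same distribution of $(X_i,X_J)$. If $f_i$ and $\tilde f_i$ are gates, then $i$ has the same parents in both models.*

*Suppose that in $\mathcal M$ every parent of $i$ is visible and none has frozen noise. Then $\tilde f_i=f_i$ in each of the following cases:*

*(a) $f_i$ and $\tilde f_i$ are gates;*

*(b) all $j\in J$ have coloured noise in $\mathcal M$, and $f_i$ and $\tilde f_i$ are analytic logistic;*

*(c) all $j\in J$ have rough noise in $\mathcal M$.*

**Corollary 1** *Let two models on $V$ satisfy (A1) and (A2) and have the same snapshot distribution. Suppose that in each model the mechanisms are gates with visible parents, the noises are regular, all variables share one relaxation rate, and $f$ is a contraction in the maximum norm. Then the models have the same graph, the same mechanisms, and the same snapshot distribution under every perfect intervention. Up to the unit of time, the variables that have children also have the same joint distribution of trajectories.*

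### 3.3 Gaussian estimates

We use four standard facts. Let $\xi$ be a centred continuous Gaussian process on a compact interval, possibly vector valued, with Cameron–Martin norm $\|\cdot\|_\xi$.

**(F1)** If all covariances are nonnegative, then $\mathbb E\prod_mF_m(\xi)\ge\prod_m\mathbb EF_m(\xi)$ for nonnegative nondecreasing $F_m$. This is Pitt's theorem [19]. It passes from vectors to the functionals used below by discretization.

**(F2)** $\mathbb P(\|\xi-g\|_\infty\le x)\ge e^{-\|g\|_\xi^2/2}\,\mathbb P(\|\xi\|_\infty\le x)$ [20].

**(F3)** $\mathbb P(\|\xi\|_\infty>x)\le4\exp\big(-x^2/(8\,\mathbb E\|\xi\|_\infty^2)\big)$ [21].

**(F4)** As $a\to\infty$, $a^{-1/2}\xi$ satisfies the large deviation principle with speed $a$ and good rate function $\frac12\|g\|_\xi^2$ [20]. We combine this with Varadhan's lemma [22, Section 4.3].

Below, $c$ and $C$ denote positive constants that may change from line to line. For one variable, with the index omitted, set

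$$Y(s)=Z(-s)-\rho(s)Z(0),\qquad s\ge0.$$

The process $Y$ is independent of $Z(0)$. Put $H=1$ for coloured noise and $H=\frac12$ for rough noise. Let $B^{1/2}$ denote a Brownian motion, and let $B^1(s)=sN$ with $N$ standard normal.

**Lemma 1** *(a) $Z$ and $Y$ have nonnegative covariances, and $\mathbb P(Z\ge K\text{ on }[-T,0])\ge e^{-CK^2T}$ for $K,T\ge1$.*

*(b) If the noise is not frozen, there are $\kappa>0$ and a version of $B^H$, jointly Gaussian with $Y$, such that*
$$\mathbb E\sup_{s\le u}|Y(s)-\sqrt\kappa B^H(s)|^2=o(u^{2H})\qquad(u\to0).$$

*(c) If the noise is not frozen, then for $u>0$, $\bar u=\min(u,1)$ and $\ell\ge1$,*
$$\mathbb P\big(Y\ge\ell\text{ on }[u,u+\bar u]\big)\ge\exp(-C\ell^2\bar u^{-2H}).$$

**Proof.** For $s\ge u$, monotonicity of $\rho$ gives

$$\operatorname{Cov}(Y(s),Y(u))=\sigma^2\big(\rho(s-u)-\rho(s)\rho(u)\big)\ge\sigma^2\rho(s)(1-\rho(u))\ge0.\tag{5}$$

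Suppose that a process $\xi$ on an interval containing $u$ has $\operatorname{Cov}(\xi(s),\xi(u))\ge r>0$ throughout. Put $v=\operatorname{Var}\xi(u)$ and $m=\mathbb E\|\xi\|_\infty$. Apply (F2) with $x=2m$ and $g=(\ell+2m)\operatorname{Cov}(\xi(\cdot),\xi(u))/r$. By Markov's inequality,

$$\mathbb P(\xi\ge\ell\text{ throughout})\ge\tfrac12\exp\big(-(\ell+2m)^2v/(2r^2)\big).\tag{6}$$

For $Z$ on a unit interval we can take $r=\sigma^2\rho(1)$. Multiplying over $\lceil T\rceil$ intervals by (F1) proves (a).

For (b), the process $A=\lambda(E-Z)$ is stationary and continuous in mean square, and

$$Z(-s)-Z(0)=\eta\big(B(-s)-B(0)\big)-\int_0^sA(-v)\,dv.$$

If $\eta>0$, take $\kappa=\eta^2$. The supremum of the absolute value of the integral over $s\le u$ has $L^2$ norm $O(u)$. If $\eta=0$, replacing $A(-v)$ by $A(0)$ causes an error whose supremum has $L^2$ norm $o(u)$. Take $\kappa=\operatorname{Var}A(0)$, which is positive because $Z$ is not constant. In both cases $2\sigma^2(1-\rho(u))\sim\kappa u^{2H}$. Finally, $Y(s)$ differs from $Z(-s)-Z(0)$ by $(1-\rho(s))Z(0)$, which is negligible.

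For (c), apply (6) to $Y$ on $[u,u+\bar u]$. We have $m\le C$ and $v\le C\bar u^{2H}$. By (5), we can take $r=\sigma^2\rho(2)(1-\rho(u))$ if $u\le1$, and $r=\sigma^2(\rho(1)-\rho(1)^2)$ if $u>1$. In both cases $r\ge c\bar u^{2H}$. $\square$

### 3.4 The tail of a snapshot

Fix a target $i$ and rescale time so that $\lambda_i=1$. This turns the constant $\kappa_j$ of Lemma 1 into $\nu_j=\kappa_j\lambda_i^{-2H_j}$. By changing the signs of other variables, assume that $f_i$ is nondecreasing in every argument. Define

$$M=\sup f_i,\qquad U_J=M-f_{iJ}^+,\qquad D=M-W_i(0).$$

Then $U_J$ is nonnegative and nonincreasing, and by (2),

$$D\ge\int_0^\infty e^{-s}U_J(X_J(-s))\,ds.\tag{7}$$

We study the reweighted snapshot distribution

$$Q_\theta(\mathcal A)=\mathbb E[e^{\theta X_i};\mathcal A]\big/\mathbb E[e^{\theta X_i}]$$

as $\theta\to\infty$. Let $d\mathbb P_\theta=\exp(\theta Z_i(0)-\theta^2\sigma_i^2/2)\,d\mathbb P$. Under $\mathbb P_\theta$, equation (2) still holds almost surely and the $Z_k$ remain independent. The process $Z_i$ is shifted by $\theta\sigma_i^2\rho_i$, and the others keep their distributions. Moreover,

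$$\mathbb E[e^{\theta X_i};\mathcal A]=e^{\theta^2\sigma_i^2/2+\theta M}\,\mathbb E_\theta[e^{-\theta D};\mathcal A].\tag{8}$$

**Saturating the other variables**

Fix $\alpha\in(1/p,1/2)$ and $\beta$ with $\max(\alpha,1-\alpha p/2)<\beta<1/2$. Put $K=\theta^{\alpha/2}$ and $T=(\log\theta)^2$. Let $\mathcal B_J$ be the event that, for all $s\in[0,T]$,

$$Z_k(-s)\ge K\quad(k\notin J\cup\{i\}),\qquad Z_i(-s)\ge\theta\sigma_i^2\rho_i(s)-T^2.$$

This event is independent of $Z_J$. The condition on $Z_i$ has $\mathbb P_\theta$-probability tending to one, because $\mathbb E\sup_{[-T,0]}|Z_i|\le CT$. On $\mathcal B_J$, (A1) gives $M-f_i(X_{-i}(-s))\le U_J(X_J(-s))+CK^{-p}$ for $s\le T$. Together with Lemma 1(a), this shows that for large $\theta$,

$$\mathbb P_\theta(\mathcal B_J)\ge e^{-\theta^\beta},\qquad\theta D\le\theta\int_0^Te^{-s}U_J(X_J(-s))\,ds+\theta^\beta\quad\text{on }\mathcal B_J.\tag{9}$$

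Taking $J=\emptyset$ gives $e^{-2\theta^\beta}\le\mathbb E_\theta e^{-\theta D}\le1$. By (8),

$$\log\mathbb Ee^{\theta X_i}=\tfrac12\theta^2\sigma_i^2+\theta M+o(\sqrt\theta),\qquad Q_\theta(\mathcal A)=e^{o(\sqrt\theta)}\,\mathbb E_\theta[e^{-\theta D};\mathcal A].\tag{10}$$

In particular, the distribution of $X_i$ determines $\sigma_i$ and $M$. Each upper bound below uses (7) and (10). Each lower bound uses (9) and (10), after intersecting with $\mathcal B_J$.

**Lemma 2** *Let $\tau\in\{\pm1\}^J$ and $r=\theta^{2/3}$. For noises of any types,*

$$\frac1\theta\Big(\log Q_\theta(\tau_jX_j\ge r\text{ for all }j\in J)+\sum_{j\in J}\frac{r^2}{2\sigma_j^2}\Big)\longrightarrow-U_J(\tau\infty).$$

**Proof.** Let $C_0$ bound all $|W_j|$. The event lies between the two events $\mathcal A_\pm=\{\tau_jZ_j(0)\ge r\pm C_0,\ j\in J\}$. Both have log-probability $-\sum_jr^2/(2\sigma_j^2)+o(\theta)$.

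Fix $T_0$, and let $\mathcal G$ be the event that $|Y_j(s)|\le r\rho_j(T_0)/2$ for all $s\le T_0$ and $j\in J$. It is independent of $\mathcal A_\pm$. By (F3), its complement has probability at most $Ce^{-cr^2}$, which is negligible because $r^2/\theta\to\infty$.

On $\mathcal A_\pm\cap\mathcal G$, we have $X_J(-s)\to\tau\infty$ uniformly for $s\le T_0$. The integrals in (7) and (9) therefore equal $U_J(\tau\infty)+O(e^{-T_0})+o(1)$. Let $\theta\to\infty$ and then $T_0\to\infty$. $\square$

**The cost of a fast crossing**

Let $J\neq\emptyset$, and suppose that its noises are all coloured ($H=1$) or all rough ($H=\frac12$). Write $U=U_J$. For a path $h:[0,L]\to\mathbb R^J$ with $h(0)=0$, define

$$I(h)=\begin{cases}\sum_jv_j^2/(2\nu_j)&\text{if }H=1\text{ and }h(s)=sv,\\[2pt]\sum_j\int_0^L\dot h_j^2\,ds/(2\nu_j)&\text{if }H=\frac12\text{ and }h\text{ is absolutely continuous.}\end{cases}$$

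For all other paths, $I(h)=\infty$. Set

$$S_L(y)=\inf_h\Big\{\int_0^LU(y+h(s))\,ds+I(h)\Big\},\qquad S(y)=\lim_{L\to\infty}S_L(y).$$

The limit exists because $S_L$ is nondecreasing in $L$. The next lemma is the main step.

**Lemma 3** *Let $a=\theta^{2/3}$ if $H=1$, and $a=\theta^{1/2}$ if $H=\frac12$. For every $y\in\mathbb R^J$, $S(y)$ is finite, and*

$$\lim_{\varepsilon\to0}\liminf_{\theta\to\infty}\frac{\log Q_\theta(|X_J-y|<\varepsilon)}{a}=\lim_{\varepsilon\to0}\limsup_{\theta\to\infty}\frac{\log Q_\theta(|X_J-y|<\varepsilon)}{a}=-S(y).\tag{11}$$

**Proof.** Put $\delta=\theta^{-1/(2H+1)}$, so that $a=\theta\delta=\delta^{-2H}$. Fix $L\ge1$ and $\varepsilon\le1$. Let $\mathcal A=\{|X_J-y|<\varepsilon\}$, and let $\omega$ be a modulus of continuity of $U$.

*Step 1: the recent past.* The functional $\Phi(h)=\int_0^LU(y+h(s))\,ds$ is bounded and uniformly continuous. By Lemma 1(b), $Y_J(\delta\,\cdot)$ is the sum of a process distributed as $a^{-1/2}(\sqrt{\nu_j}B_j^H)_j$ and a Gaussian remainder $R$ with $\mathbb E\|R\|_\infty^2=o(1/a)$ on $[0,L]$. By (F3), $a^{-1}\log\mathbb P(\|R\|_\infty>x)\to-\infty$ for every $x>0$. Hence (F4) and Varadhan's lemma give

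$$a^{-1}\log\mathbb E\exp\big(-a\Phi(Y_J(\delta\,\cdot))\big)\longrightarrow-S_L(y).\tag{12}$$

For $j\in J$ we have

$$X_j(-s)=X_j(0)+Y_j(s)-(1-\rho_j(s))Z_j(0)+W_j(-s)-W_j(0).$$

On $\mathcal A$, $Z_j(0)$ is bounded. Since $W_j$ is Lipschitz, $X_J(-s)$ is within $2\varepsilon$ of $y+Y_J(s)$ for all $s\le\delta L$ once $\theta$ is large. Thus, on $\mathcal A$,

$$\Big|\theta\int_0^{\delta L}e^{-s}U(X_J(-s))\,ds-a\Phi(Y_J(\delta\,\cdot))\Big|\le a\big(L\omega(2\varepsilon)+o(1)\big).\tag{13}$$

Combining (7), (10), (12) and (13),

$$\limsup_\theta a^{-1}\log Q_\theta(\mathcal A)\le-S_L(y)+L\omega(2\varepsilon).\tag{14}$$

*Step 2: controlling the feedback.* Let $w_j=f_j(+\infty,\dots,+\infty)$, and define

$$\mathcal E=\{|Z_J(0)+w_J-y|<\varepsilon/2\},\qquad\mathcal F=\{Y_j(s)\ge(s/\delta)^\alpha\text{ for }\delta L\le s\le T,\ j\in J\}.$$

On $\mathcal E\cap\mathcal F\cap\mathcal B_J$ and for each fixed $s>0$, every coordinate of $X(-s)$ exceeds a deterministic bound that tends to $+\infty$ with $\theta$. For coordinate $i$ this uses $\rho_i(s)>0$. Dominated convergence in (2) gives $W_J(0)\to w_J$, uniformly on this event. So the event is contained in $\mathcal A$ for large $\theta$, whichever solution of (2) was selected.

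If $L$ is large enough, depending on $y$ but not on $\varepsilon$, then on the same event $X_j(-s)\ge\frac12(s/\delta)^\alpha\ge1$ for $\delta L\le s\le T$ and $j\in J$. By (A1),

$$\theta\int_{\delta L}^TU(X_J(-s))\,ds\le C\theta\int_{\delta L}^\infty(s/\delta)^{-\alpha p}\,ds\le CaL^{1-\alpha p}.\tag{15}$$

*Step 3: the cost of the distant past.* Cover $[\delta L,T]$ by intervals $[u_m,u_{m+1}]$, where $u_0=\delta L$ and $u_{m+1}=u_m+\min(u_m,1)$. The event $\mathcal F$ occurs if each $Y_j$ is at least $(2u_m/\delta)^\alpha$ on the $m$th interval, for every $m$. By Lemma 1(c), the negative log-probabilities of these events sum to at most

$$C\delta^{-2H}\sum_{m\ge0}(2^mL)^{2\alpha-2H}+CT(T/\delta)^{2\alpha}\le CaL^{2\alpha-2H}+o(a).$$

The first term accounts for $u_m\le1$ and the second for $u_m>1$. Both estimates use $\alpha<H$.

The indicators of these events and the function $e^{-a\Phi(Y_J(\delta\,\cdot))}$ are nondecreasing in $Y_J$. By (F1), the expectation of their product is at least the product of their expectations. Furthermore, $\mathcal E$, $\mathcal B_J$ and $Y_J$ are independent under $\mathbb P_\theta$, and the probability of $\mathcal E$ is a positive constant. With (9), (10), (12), (13) and (15), we obtain

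$$\liminf_\theta a^{-1}\log Q_\theta(\mathcal A)\ge-S_L(y)-L\omega(2\varepsilon)-C\big(L^{1-\alpha p}+L^{2\alpha-2H}\big),\tag{16}$$

where $C$ depends on neither $L$ nor $\varepsilon$.

Let $\varepsilon\to0$. Comparing (16) for one $L$ with (14) for all $L$ shows that $S(y)<\infty$. Letting $L\to\infty$ in both gives (11). $\square$

**Lemma 4** *(a) If $H=1$, then*

$$S(y)=\min_{v\in\mathbb R^J}\Big\{\int_0^\infty U(y+sv)\,ds+\sum_j\frac{v_j^2}{2\nu_j}\Big\}.\tag{17}$$

*For $J=\{j\}$ this becomes*

$$S(y)=\frac32\,\nu_j^{-1/3}\Big(\int_y^\infty U(x)\,dx\Big)^{2/3}.\tag{18}$$

*(b) If $H=\frac12$ and $|x|_\nu^2=\sum_jx_j^2/\nu_j$, then*

$$\limsup_{y'\to y}\frac{S(y)-S(y')}{|y-y'|_\nu}=\sqrt{2U(y)}.\tag{19}$$

*In both cases, $U(y)>0$ implies $S(y)>0$.*

Part (b) is the eikonal equation familiar from Agmon distances and their path-integral description [23]. We include the short proof.

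**Proof.** (a) The right side of (17) bounds every $S_L(y)$ from above. Conversely, the minimizing velocities for $S_L(y)$ are bounded, since $S(y)<\infty$. Any limit point $v$ as $L\to\infty$ satisfies $\int_0^{L_0}U(y+sv)\,ds+\sum_jv_j^2/(2\nu_j)\le S(y)$ for every $L_0$. This proves (17), and the minimum is positive if $U(y)>0$.

In one dimension with $U(y)>0$, only $v>0$ gives a finite value, namely $v^{-1}\int_y^\infty U+v^2/(2\nu_j)$. Minimizing over $v$ gives (18). If $U(y)=0$, both sides of (18) vanish.

(b) Move from $y$ to $y'$ at constant speed, continue with a nearly optimal path, and optimize the speed. This gives

$$S(y)-S(y')\le|y-y'|_\nu\big(2\max_{[y,y']}U\big)^{1/2}.$$

The same bound holds with $y$ and $y'$ exchanged. So $S$ is continuous, "$\le$" holds in (19), and equality holds if $U(y)=0$.

Suppose that $U(y)>0$. Take $r$ so small that the minimum $u_r$ of $U$ on the ball $|y'-y|_\nu\le r$ is positive, and put $t_1=(S(y)+2)/u_r$. For $L>t_1$, any path of cost at most $S(y)+1$ first reaches the boundary of the ball at some time $t\le t_1$, at a point $y'$. Until then it pays at least $tu_r+r^2/(2t)\ge r\sqrt{2u_r}$. Afterwards it pays at least $S_{L-t_1}(y')$.

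Each $S_L$ is continuous, so by Dini's theorem $S_L\to S$ uniformly on the sphere. Therefore $S(y)\ge r\sqrt{2u_r}+\min_{|y'-y|_\nu=r}S(y')$. This gives $S(y)>0$, and letting $r\to0$ proves (19). $\square$

### 3.5 Proofs of the theorems

Replacing $X_i$ by $-X_i$ exchanges the upper and lower profiles. So it suffices to treat upper profiles in Theorems 1 and 2. Write $U=U_{\{j\}}$ and $\Delta=\sup U$.

**Proof of Theorem 1.** The distribution of the pair determines $\sigma_i$, $\sigma_j$ and $M$ by (10). It also determines the distribution of $X_j$ under $Q_\theta$. Lemma 2 then gives $U(\pm\infty)$, which proves (a). If $\Delta=0$, both upper profiles equal the constant $M$. So assume that $\Delta>0$.

Suppose that the noise of $j$ is frozen. Then $|X_j(-s)-X_j(0)|\le2\sup|f_j|$ for all $s$. If $y$ is sufficiently negative, (7) gives $D\ge\Delta/2$ on $\{|X_j-y|<1\}$. Together with Lemmas 3 and 4, this shows that for sufficiently negative $y$ and sufficiently small $\varepsilon$, the quantity $-\log Q_\theta(|X_j-y|<\varepsilon)$ is

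- at least of order $\theta$ for frozen noise,
- of exact order $\theta^{2/3}$ for coloured noise,
- of exact order $\theta^{1/2}$ for rough noise.

We can choose the same $y$ and $\varepsilon$ for both models. This proves (b).

If the noise is not frozen, Lemma 3 shows that both models have the same $S$. For coloured noise, (18) gives

$$U/\sqrt{\nu_j}=-\frac{d}{dy}(2S/3)^{3/2}.$$

For rough noise, (19) determines $U/\nu_j$. Since $\sup U=\Delta$ is already known, both $U$ and $\nu_j$ are determined.

Finally, in a static model (11) holds with $a=\theta$ and $S=U$. The upper bound follows from (7), because $X_j(-s)=X_j$. For the lower bound, use $\mathcal E\cap\mathcal B_{\{j\}}$, with $\mathcal E$ as in Lemma 3. On this event all arguments of $f_j$ tend to $+\infty$, so $|X_j-y|<\varepsilon$ for large $\theta$, and (9) applies. This completes (c). $\square$

**Proof of Theorem 2.** Rescale time in each model so that $\lambda_i=1$, and drop the index $j$. We may assume that $\Delta>0$. For $u>0$, define

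$$\Gamma(u)=\inf_{t>0}\Big\{\Delta(1-e^{-t})+\frac{u}{1-\rho(t)^2}\Big\}.\tag{20}$$

As $u\to0$, $\Gamma(u)\to0$. Take $u$ so small that $\Gamma(u)<\Delta(1-e^{-t_0})$, with $t_0$ from (4). Then the infimum is attained, and only in $(0,t_0)$. With $z=\sigma\sqrt{2u}$, we claim that

$$\theta^{-1}\log Q_\theta\big(X_j\le-z\sqrt\theta\big)\longrightarrow-\Gamma(u).\tag{21}$$

We apply (F4) to the path $g(s)=Z(-s)/\sqrt\theta$. It differs from $X_j(-s)/\sqrt\theta$ by $O(\theta^{-1/2})$, uniformly.

For the upper bound, fix $0<\varepsilon<\min(z/2,\Delta)$. For large $\theta$, the event in (21) implies $g(0)\le-z+\varepsilon$. By (7),

$$D\ge\Psi(g):=(\Delta-\varepsilon)\int_0^{t_0}e^{-s}\,\mathbf 1\{g(s)<-\varepsilon\}\,ds.$$

The functional $\Psi$ is bounded and lower semicontinuous. Varadhan's upper bound therefore bounds the limit superior in (21) by $-\inf\{\Psi(g)+\frac12\|g\|_Z^2:g(0)\le-z+\varepsilon\}$.

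If such a $g$ stays below $-\varepsilon$ on $[0,t_0]$, then $\Psi(g)=(\Delta-\varepsilon)(1-e^{-t_0})$. Otherwise it first reaches $-\varepsilon$ at a time $t\le t_0$. Then $\Psi(g)\ge(\Delta-\varepsilon)(1-e^{-t})$, and by Cauchy–Schwarz,

$$\|g\|_Z^2\ge\frac{(g(0)-\rho(t)g(t))^2}{\operatorname{Var}(Z(0)-\rho(t)Z(-t))}\ge\frac{(z-2\varepsilon)^2}{\sigma^2(1-\rho(t)^2)}.$$

Letting $\varepsilon\to0$ gives the upper bound in (21).

For the lower bound, let $t$ minimize (20), fix $T_0>t_0$, and define on $[0,T_0]$

$$g_*(s)=-z\,\frac{\rho(s)-\rho(t)\rho(s-t)}{1-\rho(t)^2}.$$

Then $g_*(0)=-z$ and $\frac12\|g_*\|_Z^2=u/(1-\rho(t)^2)$. By (4), $g_*\ge0$ on $[t,T_0]$. The path $g_\varepsilon=(1+2\varepsilon)g_*+\varepsilon z\rho$ satisfies the strict inequalities $g_\varepsilon(0)<-z$ and $g_\varepsilon>0$ on $[t,T_0]$.

A small neighbourhood of $g_\varepsilon$ has probability at least $\exp(-\frac\theta2\|g_\varepsilon\|_Z^2-o(\theta))$. On it, for large $\theta$, we have $X_j\le-z\sqrt\theta$, and the integral in (9) is at most $\Delta(1-e^{-t})+\Delta e^{-T_0}+o(1)$. Letting $\varepsilon\to0$ and $T_0\to\infty$ proves (21).

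Hence $\Gamma=\tilde\Gamma$ near zero. Being concave, $\Gamma$ is differentiable outside a countable set. At a point $u$ of differentiability, every minimizer $t$ in (20) satisfies

$$\frac1{1-\rho(t)^2}=\Gamma'(u),\qquad\Delta(1-e^{-t})=\Gamma(u)-u\Gamma'(u).$$

So both models have the same minimizer $t(u)$, and $\rho(t(u))=\tilde\rho(t(u))$. The first-order condition $\Delta e^{-t}+u\frac d{dt}(1-\rho(t)^2)^{-1}=0$ shows that $t(u)$ determines $u$. Thus $\rho$ and $\tilde\rho$ agree at uncountably many points of $(0,\infty)$. By analyticity they agree everywhere. $\square$

**Proof of Theorem 3.** Apply (10) and Lemma 2 to $X_i$ and to $-X_i$. Since $f_{iJ}^\pm=f_i$, we obtain

$$\tilde f_{iJ}^+=\tilde f_{iJ}^-=f_i\quad\text{at every corner of }[-\infty,\infty]^J.\tag{22}$$

This settles the case $J=\emptyset$. For gates, (22) says that $\tilde P$ and $P$ agree at all vertices of the unit cube. Both are affine in each variable, so $\tilde P=P$ and the parents coincide.

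Under the further assumptions, the proof of Theorem 1 shows that each $j\in J$ has the same profiles, the same noise type and the same $\nu_j$ in both models.

(a) A nonconstant profile of $j$ is a nonconstant affine function of $\phi_j$, and the same affine function of $\tilde\phi_j$. Hence $\phi_j=\tilde\phi_j$.

(c) By Lemma 3 and (19), $\tilde f_{iJ}^+=f_i$. Likewise $\tilde f_{iJ}^-=f_i$, and $\tilde f_i$ lies between the two.

(b) Orient the variables so that $b_j>0$. A parent of $i$ in $\tilde{\mathcal M}$ outside $J$ would give $\tilde f_{iJ}^-<\tilde f_{iJ}^+$ at the top corner, contrary to (22). In terms of $q_j=e^{-b_jy_j}$, we have a convergent expansion $U_J(y)=\sum_{n\ne0}c_nq^n$ near $q=0$, with multi-indices $n$. Its linear coefficients $c_j$ are positive. Since $U_{\{j\}}(y)\sim c_je^{-b_jy}$, the numbers $b_j$ and $c_j$ are the same in both models. By Lemma 3, so is the function $S$ in (17).

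Fix $q\in(0,\infty)^J$ and evaluate (17) at the point where $e^{-b_jy_j}=\varepsilon q_j$, for small $\varepsilon$. The integral is infinite unless all $v_j>0$. Substituting $b_jv_j=\varepsilon^{1/3}t_j$ gives $\varepsilon^{-2/3}S=\min_{t>0}F_\varepsilon(t)$, where

$$F_\varepsilon(t)=\sum_{n\ne0}\varepsilon^{|n|-1}\frac{c_nq^n}{n\cdot t}+\sum_j\frac{t_j^2}{2\nu_jb_j^2}.$$

Along all these rays, $U_J$ is $1+O(\varepsilon)$ times the linear part of its expansion. Hence $F_\varepsilon=(1+O(\varepsilon))F_0$ uniformly, where $F_0(t)=\sum_j\big(c_jq_j/t_j+t_j^2/(2\nu_jb_j^2)\big)$. The function $F_0$ has compact sublevel sets in $(0,\infty)^J$ and a unique minimizer $t^*$, with $(t_j^*)^3=\nu_jb_j^2c_jq_j$. So minimizers $t_\varepsilon$ of $F_\varepsilon$ and $\tilde t_\varepsilon$ of $\tilde F_\varepsilon$ both converge to $t^*$. The two minima are equal, which implies

$$(F_\varepsilon-\tilde F_\varepsilon)(t_\varepsilon)\le0\le(F_\varepsilon-\tilde F_\varepsilon)(\tilde t_\varepsilon).$$

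Suppose that the two expansions first differ in degree $m\ge2$. Divide by $\varepsilon^{m-1}$, let $\varepsilon\to0$, and express $q$ through $t^*$. Since $q$ was arbitrary,

$$\sum_{|n|=m}d_n\frac{t^{3n}}{n\cdot t}=0\qquad\text{for all }t\in(0,\infty)^J,$$

where $d_n$ is a positive multiple of $c_n-\tilde c_n$. This is an identity of rational functions.

The linear forms $n\cdot t$ with $|n|=m$ are pairwise non-proportional. If $n$ has at least two nonzero entries and $d_n\neq0$, its term has a pole along $n\cdot t=0$ that no other term can cancel. So these $d_n$ vanish. The remaining terms are multiples of the distinct monomials $t_j^{3m-1}$, so they vanish too. This contradicts the choice of $m$. The expansions therefore agree, and $f_i=\tilde f_i$ by analytic continuation. $\square$

**Proof of Corollary 1.** Rescale time in each model so that the common rate is one. The mechanisms agree by Theorem 3(a), and the variances $\sigma_j^2$ agree by (10). By Theorem 2, the process $Z_j$ has the same distribution in both models whenever $j$ has a child. The noise of a childless variable enters a snapshot only through $Z_j(0)$. Interventions preserve the contraction property. With or without an intervention, the solution of (2) is therefore unique and is the same function of $Z$ in both models. $\square$

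## 4 Learning from snapshots

The tail formulas lead to consistent estimators. Given independent snapshots $x^{(1)},\dots,x^{(N)}$, put $\theta=(\log N)^{1/3}$ and

$$\hat\Delta_{ij}=\frac1\theta\log\frac{\sum_ne^{\theta x_i^{(n)}}\mathbf 1\{x_j^{(n)}\ge\theta^{2/3}\}}{\sum_ne^{\theta x_i^{(n)}}\mathbf 1\{x_j^{(n)}\le-\theta^{2/3}\}}.$$

**Proposition 1** *Under (A1) and (A2), $\hat\Delta_{ij}\to f_{ij}^+(+\infty)-f_{ij}^+(-\infty)$ in probability.*

**Proof.** By (10) and Lemma 2, each summand has mean at least $e^{-C\theta^2}$ and second moment at most $e^{C\theta^2}$. Each sum divided by its mean therefore has variance at most $e^{3C\theta^2}/N$, which tends to zero. So we may replace the sums by their means. Lemma 2 gives the limit, since the terms involving $\sigma_j$ cancel. $\square$

For additive mechanisms, the limit is the signed strength of the direct effect of $j$ on $i$. It vanishes exactly when the edge is absent. The statistic uses no other variables and no information about the time scales. The same variance bound shows that $Q_\theta$ may be replaced by its empirical version in (11) and (21).

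## 5 Discussion and Conclusion

We have studied additive noise models with feedback whose noise is neither constant nor necessarily white. Under (A1) and (A2), visible direct effects can be identified without knowing the time scale of the noise. For the classes in Theorem 3, so can entire mechanisms. The choice between the frozen-noise and white-noise descriptions is usually made in advance. For any variable that is a visible parent, Theorem 1 shows that the snapshot itself determines whether the noise is frozen, coloured or rough.

The results have limits. They use Gaussian tails, linear relaxation and monotone saturating mechanisms, so they do not contain the bivariate theorem of [1], which allows non-monotone mechanisms. We do not identify the response to a parent whose noise is frozen while the rest of the system fluctuates. For coloured noise and unrestricted interactions, we do not know whether (17) determines $U$. We also leave open whether the common relaxation rate in Corollary 1 is needed.

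Finally, our estimators rely on rare events, and $\theta$ grows only as a power of $\log N$. We have not tested them on data and do not expect them to be efficient. A natural next step is to fit the whole snapshot distribution over a flexible family of noise covariances. Within the classes treated here, our theorems show that an exact fit has the correct mechanisms.

## Footnotes

¹ By (3), $\sigma^2(\rho-\rho''/\lambda^2)=\gamma$, so $\rho$ is analytic on $(0,\infty)$. The function $h=-\rho'/\rho$ vanishes at $0$, increases near $0$, and is positive on $(0,\infty)$. It stays away from zero at infinity, because $\rho$ is a finite sum of decreasing log-concave functions on $[0,\infty)$. Hence $h(s+v)\ge h(v)$ for all $s\ge0$ and all small $v$. Integrating over $v\in[0,t]$ gives (4).
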